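\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dtv}[2]{D_{\mathsf{TV}}(#1\Vert #2)}
\newcommand{\KL}[2]{D_{\mathsf{KL}}(#1\Vert #2)}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\supp}{supp}

\title{On the Trade-off between Size, Ambiguity and Error\\ in Probabilistic Circuits}
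\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic probabilistic circuit generates each assignment through at most one parse tree. Leland and Choi showed that this restriction can cost exponential size even when a small total variation error is allowed. Their hard distribution, however, needs only two parse trees per assignment. We call this number the \emph{ambiguity} of a circuit and determine how large it must be, for smooth and decomposable circuits over $n$ Boolean variables. Every circuit of size $s$ can be rewritten exactly within any size budget $S\ge s^8$ with ambiguity $s^{O(n/\log S)}$. Our main result is a matching lower bound that survives approximation. Suppose that $s\ge n^2$ and $C\log s\le\log S\le\min\{n/C,s^{1/C}\}$, where $C$ is a large absolute constant. Then there is a hidden Markov model of circuit size at most $s$, depending on $S$, such that every circuit of size $S$ within total variation distance $\epsilon$ of it has ambiguity at least $(1-\epsilon)\,s^{\Omega(n/\log S)}$. The same bounds hold for the number of components in a mixture of deterministic circuits of size $S$. For constant ambiguity we find the exact error threshold. For every fixed $k$, some mixture of $k$ linear-size deterministic circuits requires size $2^{\Omega(n)}$ to approximate with ambiguity $K<k$ at a prescribed constant error below $1-K/k$, whereas error $1-K/k$ is attained by discarding components.
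\end{abstract}

\section{Introduction}

Probabilistic circuits (PCs) obtain tractable inference from restrictions on their structure \cite{cvv}. Smoothness and decomposability give efficient marginals, and adding determinism gives efficient maximum-a-posteriori (MAP) inference. Determinism is known to be expensive for exact representation \cite{bova}, and Leland and Choi \cite{lc} asked whether approximation removes the expense. Their Theorem~4.1 gives a small decomposable PC over $n$ variables whose deterministic approximators need size $2^{\Omega(\sqrt n)}$ at total variation distance slightly below $1/16$.

The hard distribution in that theorem is a mixture of two deterministic circuits, so the lower bound disappears once two parse trees may generate the same assignment. This leaves open whether a little non-determinism always suffices. We therefore ask: \emph{given a size budget and an error tolerance, how many parse trees per assignment does an approximator need?} This number, the \emph{ambiguity}, matters for two reasons. (1) A common remedy for the weakness of deterministic PCs is to learn a mixture of them \cite{rahman,liang}. A mixture of $K$ deterministic PCs has ambiguity at most $K$, so lower bounds on ambiguity limit this remedy. (2) In a PC of ambiguity $K$, the heaviest parse tree can be found in linear time and solves MAP within a factor $K$. Compiling into a circuit of low ambiguity is thus a natural route to approximate inference.

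We make three contributions. (1) Every PC of size $s$ has an exact representation of size $S\ge s^8$ and ambiguity $s^{O(n/\log S)}$ (Theorem~\ref{thm:upper}). (2) For fixed $k$, the worst-case error in approximating a mixture of $k$ small deterministic PCs by a subexponential-size PC of ambiguity $K\le k$ is $1-K/k$ (Theorem~\ref{thm:hier}). The case $k=2$, $K=1$ improves $1/16$ to any constant below $1/2$, and $2^{\Omega(\sqrt n)}$ to $2^{\Omega(n)}$. Neither can be improved further for mixtures of two components. (3) As our main result, hidden Markov models (HMMs) attain the bound in (1), even against approximators whose error is exponentially close to one (Theorem~\ref{thm:main}).

To summarize (1) and (3), let $K^*$ be the least $K$ such that every PC of size $s$ is within total variation distance $\epsilon<1$ of a mixture of $K$ deterministic PCs of size $S$. There are absolute constants $c,C>0$ such that, if $s\ge n^2$ and $C\log s\le\log S\le\min\{n/C,s^{1/C}\}$, then
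\begin{equation}\label{eq:law}
(1-\epsilon)\,s^{\,cn/\log S}\;\le\;K^*\;\le\;\big\lceil(1-\epsilon)\,s^{\,17n/\log S}\big\rceil .
\end{equation}
For example, let $a$ be a large constant. Approximating PCs of size $n^2$ to error $0.99$ with components of size $n^a$ takes $2^{\Theta(n/a)}$ components in the worst case. All our bounds are unconditional, and the approximators need not respect any variable order or vtree.

\section{Preliminaries}

\paragraph{Notations}
We write $\X$ for a set of $n\ge2$ Boolean variables, $\x$ for an assignment to them, and $U$ for the uniform distribution on assignments. Logarithms are in base two unless marked otherwise, and $[T]=\{1,\dots,T\}$. The falling factorial $(a)_j=a(a-1)\cdots(a-j+1)$ counts the ordered $j$-tuples of distinct elements of a set of size $a$.

\subsection{Probabilistic Circuits and Ambiguity}

\begin{definition}[Probabilistic circuit]
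A PC is a rooted directed acyclic graph with three kinds of nodes. A leaf is an indicator $\one[X=0]$ or $\one[X=1]$, a product node multiplies its two children, and a sum node takes a convex combination of its children with positive weights. The \emph{scope} of a node is the set of variables below it, and the root has scope $\X$. All PCs in this paper are \emph{smooth} (children of a sum have equal scopes) and \emph{decomposable} (children of a product have disjoint scopes). The \emph{size} is the number of nodes and edges.
\end{definition}

A \emph{parse tree} starts at the root and keeps one child of every sum node it reaches and both children of every product node it reaches. It has one leaf per variable, so it \emph{generates} one assignment. Its weight is the product of the weights on its edges, and the probability of $\x$ is the total weight of the parse trees that generate $\x$.

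\begin{definition}[Ambiguity]
The \emph{ambiguity} of a PC is the largest number of parse trees that generate a single assignment. An \emph{$(S,K)$-model} is a mixture of one or more PCs, each of size at most $S$, whose ambiguities add up to at most $K$.
\end{definition}

A PC is \emph{deterministic} if the children of each sum node have disjoint supports, which is equivalent to having ambiguity one. Thus $(S,K)$-models include single PCs of size $S$ and ambiguity $K$, as well as mixtures of $K$ deterministic PCs of size $S$ each.

Our HMMs emit one bit per step and may have position-dependent parameters. An HMM with $w$ states is computed by a PC of size $O(nw^2)$.

\subsection{Overlap and Rectangles}

Since our distances will be close to one, we work with their complement.

\begin{definition}[Overlap]
The \emph{overlap} of two distributions is $\ov(P,Q)=\sum_\x\min\{P(\x),Q(\x)\}$. It equals $1-\Dtv PQ$, where $D_{\mathsf{TV}}$ is the total variation distance.
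\end{definition}

A \emph{rectangle} over a bipartition $(\X_1,\X_2)$ of $\X$ is a set $A\times B$, where $A$ and $B$ are sets of assignments to $\X_1$ and $\X_2$. The bipartition is \emph{balanced} if each side has at least $n/3$ variables.

\section{Larger Circuits Need Less Ambiguity}\label{sec:upper}

Cutting every parse tree at one node expresses a PC as a short sum of products of two functions \cite{martens,bova}. Mengel and Vinall-Smeeth \cite{mvs} use further cuts to improve the balance of the two factors. We cut each tree into many small pieces, each of which can be stored as a table. Le \cite{le} tabulates small tiles in a similar spirit, for the different task of approximating a grid model by a decomposable PC.

\begin{theorem}[Trading size for ambiguity]\label{thm:upper}
Let $n$ be sufficiently large, let $P$ be computed by a PC of size $s$, let $S\ge s^8$, and put $L=s^{17n/\log S}$.
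\begin{enumerate}
\item[(i)] $P$ is computed exactly by a PC of size at most $S$ and ambiguity at most $L$.
\item[(ii)] For every integer $K\ge1$, some mixture $Q$ of at most $K$ deterministic PCs of size at most $S$ satisfies $P\ge\min\{1,K/L\}\,Q$ pointwise. In particular, $\ov(P,Q)\ge\min\{1,K/L\}$.
\end{enumerate}
\end{theorem}

The proof rests on the following lemma, which is also the first step of both lower bounds.

\begin{lemma}[Cutting parse trees]\label{lem:cut}
Let $Q$ be computed by a PC of size $s$ and ambiguity $K$, and let $h\ge1$ be an integer. Then $Q$ is a sum of at most $s^{n/h}$ terms, of which at most $K$ are nonzero at any assignment. Each term is a product of nonnegative functions of disjoint blocks of fewer than $4h$ variables. The blocks may depend on the term.
\end{lemma}

\begin{proof}
Process a parse tree from the bottom up, assigning \emph{loads} and \emph{marking} some nodes. A leaf has load $1$. The load of any other node is the sum of the contributions of its children in the tree, where an unmarked child contributes its load and a marked child contributes $h$. Mark a node if its load is at least $2h$, and always mark the root. Every contribution is less than $2h$, so every load is less than $4h$.

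The \emph{fragment} of a marked node $v$ is the part of the tree that starts at $v$ and stops at leaves and at the next marked nodes. We call the latter its \emph{holes}. The load of $v$ equals the number of leaves of the fragment plus $h$ times the number of holes. A fragment therefore has fewer than $4h$ leaves and at most three holes. If $j$ nodes besides the root are marked, the loads of the marked nodes add up to $n+jh$. They also add up to at least $2jh$, so $j\le n/h$. Hence the set $\mathcal M$ of marked nodes takes at most $s^{n/h}$ values as the parse tree varies.

The set $\mathcal M$ determines the set of holes $H_{\mathcal M}(v)$ of each $v\in\mathcal M$. Indeed, nodes of a parse tree have nested scopes if one lies above the other, and disjoint scopes otherwise. Moreover, a marked node other than the root has a strictly larger scope than each of its holes, since its load would otherwise be $h$.

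Whether a partial parse tree is a valid fragment depends on that partial tree alone. Counting each hole as $h$, its top node must be the root or have load at least $2h$, and its other nodes, apart from the holes, must have load below $2h$. So if valid fragments are glued at their holes into a parse tree, then by induction from the bottom the marked nodes are exactly their tops. Let $f_{v,H}$ map an assignment to the total weight of the valid fragments with top $v$ and holes $H$ whose leaves agree with it. This is a function of the variables in the scope of $v$ that lie outside the scopes of $H$. We obtain
\begin{equation}\label{eq:cut}
Q=\sum_{\mathcal M}\ \prod_{v\in\mathcal M}f_{v,H_{\mathcal M}(v)} .
\end{equation}
Each parse tree contributes to exactly one term, so at most $K$ terms are nonzero at any assignment.
\end{proof}

Applying the lemma to each component of an $(S,K)$-model gives the same conclusion with at most $KS^{n/h}$ terms.

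\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:cut} to $P$ with $h=\lfloor(\log S)/16\rfloor$. Since $S\ge s\ge n$ is large, $s^{n/h}\le L$. Each nonzero $f_{v,H}$ is a constant or a multiple of a distribution on fewer than $4h$ variables. A decision tree computes such a distribution as a deterministic PC of size $O(16^h)=O(S^{1/4})$.

For (ii), every term of \eqref{eq:cut} is therefore a multiple of a deterministic PC of size $O(nS^{1/4})\le S$. Keep the $K$ terms of largest mass, or all terms if there are fewer, and normalize.

For (i), create for each node $v$ a new node
\[
\hat v=\sum_H f_{v,H}\prod_{v'\in H}\hat v' .
\]
Delete the nodes that compute zero, and normalize the weights from the bottom up. Expanding the new root gives \eqref{eq:cut}. There are at most $s^4$ pairs $(v,H)$, so the size is $O(s^4S^{1/4})=O(S^{3/4})\le S$. The decision trees are deterministic, so a parse tree that generates a given $\x$ is determined by its choices of $H$, and hence by the set $\mathcal M$. The ambiguity is thus at most $L$.
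\end{proof}

\section{A Sharp Error Threshold for Constant Ambiguity}\label{sec:hier}

The separations in \cite{bova,lc} use Sauerhoff's function \cite{sauerhoff}, a disjunction of two functions that are easy in incompatible variable orders. Other lower bounds for deterministic circuits concern the approximation of Boolean functions \cite{dcm}, the exact compilation of DNFs \cite{mvs}, and negation \cite{arenas}. Here we extend the idea of incompatible orders to $k$ components and find the exact error at every smaller ambiguity.

\begin{theorem}[Ambiguity hierarchy]\label{thm:hier}
Fix an integer $k\ge2$ and $0<\delta<1$. There is $c'>0$ such that, for all sufficiently large $n$, some mixture $P$ of $k$ deterministic PCs of size $O_{k,\delta}(n)$ has the following property. For every $K\le k$, every $(2^{c'n},K)$-model $Q$ satisfies
\[
\Dtv PQ\ \ge\ 1-K/k-\delta .
\]
\end{theorem}

The constant $1-K/k$ is optimal, because a mixture of $k$ distributions is within this distance of the mixture of its $K$ heaviest components. The order of the exponent is optimal too, because every distribution has a deterministic PC of size $O(2^n)$.

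Both of our lower bounds use an auxiliary measure $W$, placed on assignments that the target generates in many ways. We show that a rectangle with much more mass under $P$ than under $U$ has still more mass under $W$, unless its mass is negligible. A model of ambiguity $K$ can collect at most $K$ units of $W$-mass, which limits the $P$-mass that it can collect. Inequalities of this kind are familiar from corruption and smooth rectangle bounds in communication complexity \cite{razborov,jk,klauck}. The next lemma converts one into a bound on overlap.

\begin{lemma}[Rectangle inequalities bound the overlap]\label{lem:overlap}
Let $P$ be a distribution with $U(\supp P)\le\sigma$, and let $W$ be a nonnegative measure of total mass at most $1$. Let the distribution $Q$ be a sum of $N$ terms, at most $K$ of which are nonzero at any assignment. Suppose that each term has the form $f(\x_1)g(\x_2)$ with $f,g\ge0$, over a bipartition all of whose rectangles $R$ satisfy
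\begin{equation}\label{eq:rect}
P(R)\le\alpha W(R)+\beta U(R)+\eta ,
\end{equation}
where $\alpha,\eta\ge0$ and $\beta\ge1$. Then $\ov(P,Q)\le\alpha K+3\sqrt{\beta\sigma K}+(n+1)N\eta$.
\end{lemma}

\begin{proof}
We may assume $\beta\sigma K\le1$. Put $\lambda=\sqrt{2\beta K/\sigma}$ and $\theta=\lambda2^{-n}/K$, and note that $\theta\ge2^{-n}$. Let $\mathcal F=\{\x:Q(\x)\ge\lambda2^{-n}\}$. Bounding $\min\{P,Q\}$ by $P$ on $\mathcal F$ and by $Q$ on $\supp P\setminus\mathcal F$ gives
\[
\ov(P,Q)\le P(\mathcal F)+\lambda\sigma .
\]

At each point of $\mathcal F$, some term is at least $\theta$. Take a nonzero term $fg$ and rescale its factors so that $\max f=1$, which forces $g\le1$. The rectangles
\[
\{2^{-j-1}<f\le2^{-j}\}\times\{g\ge\theta2^j\},\qquad j=0,\dots,n,
\]
are disjoint, cover $\{fg\ge\theta\}$, and lie inside $\{fg>\theta/2\}$.

Collect these rectangles over all terms. They cover $\mathcal F$, and there are at most $(n+1)N$ of them. Each assignment lies in at most $K$ of them, so $\sum_RW(R)\le K$. The terms have total mass $1$, so $\sum_RU(R)\le2^{-n}\cdot2/\theta=2K/\lambda$. Summing \eqref{eq:rect} gives $P(\mathcal F)\le\alpha K+2\beta K/\lambda+(n+1)N\eta$. Finally, $2\beta K/\lambda+\lambda\sigma=2\sqrt{2\beta\sigma K}$.
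\end{proof}

Our $k$ incompatible orders come from paths whose pairwise unions expand. Arenas et al.\ \cite{arenas} likewise assemble an expander from easy subgraphs.

\begin{proposition}[Incompatible paths]\label{prop:paths}
For fixed $k$ and large $n$, there are edge-disjoint graphs $G_1,\dots,G_k$ on $\X$, each a Hamiltonian path with at most $2k^2$ edges removed, such that every balanced bipartition cuts at least $n/100$ edges of $G_i$ for all but at most one $i$.
\end{proposition}

\begin{proof}
Take $k$ independent random Hamiltonian paths. A given path has at most $2\sum_{j\le n/50}\binom nj\le2^{n/5}$ vertex sets that cut at most $n/50$ of its edges. For each size between $n/3$ and $2n/3$, there are at least $2^{n/2}$ vertex sets of that size. So two given paths share a balanced set of this kind with probability at most $2^{2n/5-n/2}=o(1)$. The expected number of edges on more than one path is less than $k^2$. With positive probability, therefore, no two paths share such a set and at most $2k^2$ edges lie on more than one path. Remove those edges.
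\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Put $p=\lceil72k^2/\delta^2\rceil$ and $F_i(\x)=\sum_{vv'\in G_i}x_vx_{v'}\bmod p$. Let $P_i$ be uniform on $\{F_i=0\}$, let $P=\frac1k\sum_iP_i$, and let $W$ be uniform on $\{F_1=\dots=F_k=0\}$. Reading the variables along the $i$-th path, while storing the last bit and the running sum, gives a deterministic PC of size $O(pn)$ for $P_i$.

Let $\zeta=e^{2\pi\sqrt{-1}/p}$, and for $a\in\mathbb Z_p^k$ let $\chi_a=\zeta^{\sum_ia_iF_i}$. Suppose that $a_i\ne0$ and that a bipartition cuts at least $n/100$ edges of $G_i$. We claim that each rectangle $R$ over it satisfies
\begin{equation}\label{eq:disc}
|\Ex_U[\one_R\chi_a]|\le\xi,\qquad\text{where }\xi=\big(\cos\tfrac{\pi}{2p}\big)^{n/(800k)} .
\end{equation}
This is a standard discrepancy estimate. The union of the $k$ graphs has degree at most $2k$. Among the cut edges of $G_i$ we can therefore greedily choose $j\ge n/(800k)$ that form an induced matching in the union, as each choice excludes at most $8k$ edges of $G_i$. Fix all variables outside the matching. Then $\one_R\chi_a$ is the $j$-th tensor power of the matrix $\left(\begin{smallmatrix}1&1\\1&\zeta^{a_i}\end{smallmatrix}\right)$, multiplied by a function of $\x_1$ and a function of $\x_2$ of modulus at most $1$. That matrix has spectral norm $\sqrt{2+|1+\zeta^{a_i}|}\le2\cos\frac{\pi}{2p}$, and \eqref{eq:disc} follows. Coloring the $i$-th path alternately and taking $R$ to be the whole cube shows in particular that $|\Ex_U\chi_a|\le\xi$ for all $a\ne0$.

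Consider the measures
\[
\tilde P_i=p\,\one[F_i=0]\,U=\sum_{a:\ a_j=0\ \forall j\ne i}\chi_aU,
\qquad
\tilde W=p^k\,\one[F_1=\dots=F_k=0]\,U=\sum_a\chi_aU .
\]
Their total masses are within $p^k\xi$ of $1$, so on every event they differ from $P_i$ and $W$ by at most $p^k\xi$. Let $R$ be a rectangle over a balanced bipartition, and let $i_0$ be the exceptional index of Proposition~\ref{prop:paths}, chosen arbitrarily if there is none. By \eqref{eq:disc},
\[
\tilde P_i(R)\le U(R)+p^k\xi\quad(i\ne i_0),
\qquad
\tilde P_{i_0}(R)\le\tilde W(R)+p^k\xi .
\]
Averaging over $i$ gives \eqref{eq:rect} with $\alpha=1/k$, $\beta=1$ and $\eta=3p^k\xi$. Also $U(\supp P)\le2k/p$ for large $n$.

Now let $Q$ be an $(S,K)$-model with $K\le k$, and apply Lemma~\ref{lem:cut} with $h=\lfloor n/12\rfloor$. There are at most $kS^{13}$ terms. The blocks of each term have fewer than $n/3$ variables, so they can be grouped into a balanced bipartition. Lemma~\ref{lem:overlap} gives
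\[
\ov(P,Q)\le K/k+3\sqrt{2k^2/p}+3(n+1)kS^{13}p^k\xi .
\]
The second term is at most $\delta/2$. So is the third, if $S\le2^{c'n}$ for a small $c'>0$ and $n$ is large.
\end{proof}

\section{Hidden Markov Models Attain the Trade-off}\label{sec:main}

We now turn to exponentially large ambiguity. For finite automata, Leung \cite{leung} separated exponential from polynomial ambiguity, and Hromkovi\v{c} and Schnitger \cite{hs} proved a hierarchy of polynomial ambiguities. These results concern exact recognition in a fixed reading order. The closest precursor of our proof is Klauck's direct product theorem for disjointness \cite{klauck}, which also covers two-party protocols of limited ambiguity. We borrow its strategy of forcing large rectangles to contain inputs with extra witnesses. That theorem treats a fixed bipartition and gains a constant factor per instance. We must allow each term its own bipartition. To match Theorem~\ref{thm:upper} when $S$ is superpolynomial in $s$, our construction must also gain a factor \emph{polynomial in the instance size} per instance.

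\begin{theorem}[Size, ambiguity and error]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose that $s\ge n^2$ and
\[
C\log s\le\log S\le\min\{n/C,\ s^{1/C}\}.
\]
Then there is an HMM $P$ over $n$ bits, computed by a PC of size at most $s$, such that for every $K$, every $(S,K)$-model $Q$ satisfies
\[
\Dtv PQ\ \ge\ 1-K\,s^{-cn/\log S}.
\]
\end{theorem}

We first state a rectangle inequality for a two-party problem about roots of polynomials. We then embed that problem in an HMM in such a way that the inequality applies to every term produced by Lemma~\ref{lem:cut}.

\subsection{Polynomials with a Planted Root}\label{sec:roots}

Throughout, $u$ is a power of two exceeding a sufficiently large absolute constant, $T$ is a positive multiple of $8$, and
\[
d=u^2,\qquad M=u^8,\qquad q=u^{128}.
\]
Let $\Gamma$ be the space of polynomials of degree less than $d$ over $\F_q$. The values of a uniformly random element of $\Gamma$ at any $d$ distinct points are independent and uniform. Fix $Z\subseteq\F_q$ with $|Z|=M$, and let $\nu(y)$ be the number of points of $Z$ at which $y\in\Gamma$ vanishes. Define
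\[
\varphi(y)=\frac qM\,\nu(y),\qquad \varphi^+(y)=\Big(\frac qM\Big)^{u+1}(\nu(y))_{u+1}.
\]
The function $\varphi$ is the density of a polynomial with one root planted at a random point of $Z$, and has mean $1$. The function $\varphi^+$ corresponds to planting $u+1$ roots, and has mean $(M)_{u+1}/M^{u+1}\le1$. For $\y\in\Gamma^T$ put
\[
\Phi(\y)=\prod_{j=1}^T\varphi(y_j),\qquad
\Phi^+(\y)=\prod_{j=1}^T\frac{\varphi(y_j)+\varphi^+(y_j)}2 .
\]
Write $\mu(A)=|A|/|\Gamma|^T$ for $A\subseteq\Gamma^T$. For $A,B\subseteq\Gamma^T$ and a function $G$ on $\Gamma^T$, let
\[
\avg G{A\times B}=\Ex\big[\one_A(\y)\one_B(\y')\,G(\y+\y')\big],
\]
where $\y$ and $\y'$ are independent and uniform on $\Gamma^T$.

\begin{proposition}[Two-party inequality]\label{prop:key}
For all $A,B\subseteq\Gamma^T$,
\[
\avg\Phi{A\times B}\ \le\ u^{-T/8}\avg{\Phi^+}{A\times B}+3q^{13T/16}\mu(A)\mu(B)+q^{-dT/2^{15}} .
\]
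\end{proposition}

The full proof is in Appendix~\ref{app}. In outline, we split $A$ into pieces on which a few evaluations are fixed and the others are hard to predict. A piece can have large mass under $\Phi$ only through planted roots that often fall on its fixed points. In a quarter of the $T$ coordinates we then plant $u$ more roots away from the fixed points, losing only a constant factor per coordinate. Each such coordinate gains a factor $u+1$ under $\varphi^+$, because any of the $u+1$ roots can be the one at a fixed point.

\subsection{The Hard Distribution}

To handle varying bipartitions, we spread the polynomials over the variables by a linear map, as in the multi-partition lifting of Arenas et al.\ \cite{arenas}. We do so within short groups of variables, which keeps the HMM small.

Let $r\ge1$, and put $\ell=rd\log q$ and $m=12\ell$. Identify $\Gamma^r$ with $\F_2^\ell$ as a vector space over $\F_2$. Fix a matrix $E\in\F_2^{\ell\times m}$ of rank $\ell$ in which any $m/3$ columns have rank at least $\ell-4$. A random matrix has these properties with positive probability. Indeed, a fixed set of $4\ell$ columns is annihilated by five independent linear forms with probability at most $2^{5\ell}2^{-20\ell}$, there are fewer than $2^{12\ell}$ such sets, and the rank is below $\ell$ with probability at most $2^{-11\ell}$.

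Assume $n\ge8m$, and let $t=8\lfloor n/(8m)\rfloor$ and $T=rt$. Then $n/2\le mt\le n$. Split the first $mt$ variables into $t$ consecutive \emph{groups} of $m$. Applying $E$ to each group, and ignoring the remaining variables, defines a surjective linear map $\mathcal E:\F_2^n\to\Gamma^T$. Set
\[
P(\x)=2^{-n}\Phi(\mathcal E\x),\qquad W(\x)=2^{-n}\Phi^+(\mathcal E\x).
\]
By surjectivity, $P$ is a distribution, $W$ has mass at most $1$, and
\begin{equation}\label{eq:sigma}
U(\supp P)\le(M/q)^T=q^{-15T/16}.
\end{equation}

The distribution $P$ is an HMM. At the start of a group, draw $z_1,\dots,z_r\in Z$ independently and uniformly. Then emit, bit by bit, a uniformly random string whose image $(y_1,\dots,y_r)$ under $E$ satisfies the linear equations $y_i(z_i)=0$. The law of the next bit depends only on the position, the points $z_i$, and the running value in $\F_q^r$ of the left-hand sides. Hence $2(Mq)^r=2u^{136r}$ states suffice, and $P$ has a PC of size $O(nu^{272r})$.

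Call a bipartition of $\X$ \emph{even} if, in all but at most $t/2^{18}$ of the groups, each side contains at least $m/3$ variables.

\begin{proposition}[Even bipartitions]\label{prop:even}
Every rectangle over an even bipartition satisfies \eqref{eq:rect} with
\[
\alpha=u^{-T/8},\qquad\beta=3q^{13T/16},\qquad\eta=2^{-n/2^{21}}.
\]
Moreover, the blocks of any partition of $\X$ into sets of size at most $m/2^{22}$ can be grouped into an even bipartition.
\end{proposition}

\begin{proof}
Write $\mathcal E\x=\mathcal E_1\x_1+\mathcal E_2\x_2$. By the choice of $E$, the image of $\mathcal E_i$ has codimension
\[
\kappa_i\le4t+\ell t/2^{18}\le\ell t/2^{17}
\]
over $\F_2$, where we used that $\ell\ge u^2$ is large. Let $R=R_1\times R_2$. For uniform $\x_i$, define $f_i(\y)=\Pr[\x_i\in R_i\mid\mathcal E_i\x_i=\y]$ on the image of $\mathcal E_i$, and $f_i(\y)=0$ elsewhere. For every function $G$ on $\Gamma^T$,
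\begin{align*}
\Ex_U[\one_R(\x)G(\mathcal E\x)]
&=2^{\kappa_1+\kappa_2}\,\Ex[f_1(\y)f_2(\y')G(\y+\y')]\\
&=2^{\kappa_1+\kappa_2}\int_0^1\!\!\int_0^1\avg G{\{f_1>a\}\times\{f_2>b\}}\,da\,db .
\end{align*}
The choices $G=\Phi$, $G=\Phi^+$ and $G=1$ give $P(R)$, $W(R)$ and $U(R)$. Integrate Proposition~\ref{prop:key} over $a$ and $b$. Since $dT\log q=\ell t$, we obtain \eqref{eq:rect} with additive term $2^{\kappa_1+\kappa_2-\ell t/2^{15}}\le2^{-\ell t/2^{16}}$. This is at most $\eta$, because $\ell t\ge n/24$.

For the second claim, send each block to a random side independently. The number of variables of a given group on the first side has mean $m/2$ and variance at most $m^2/2^{24}$. By Chebyshev's inequality, it deviates from its mean by more than $m/6$ with probability at most $36/2^{24}<2^{-18}$. So in some outcome this happens in at most $t/2^{18}$ groups.
\end{proof}

It remains to choose the parameters.

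\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C$ sufficiently large. The hypotheses imply that $n\ge C$ and $\log s\ge C\log\log S\ge C$. Let $u$ be the least power of two with $u^2\ge2^{47}\log S/\log s$, and let
\[
r=\Big\lfloor\frac{\log s}{600\log u}\Big\rfloor .
\]
Then $u^2\ge C$, so $u$ is as large as required. Also $u^2<2^{49}\log S/\log s\le\log S$, so $\log s\ge C\log u$. Hence $r\ge1$ and
\[
\frac{\log s}{1200}\le r\log u\le\frac{\log s}{600}.
\]
As $m=1536\,u^2r\log u$, it follows that
\[
2^{47}\log S\le m\le2^{51}\log S\le n/8 .
\]
The construction above therefore applies, and $P$ has a PC of size $O(ns^{272/600})=O(s^{0.96})\le s$.

Let $Q$ be an $(S,K)$-model, and apply Lemma~\ref{lem:cut} with $h=\lfloor m/2^{24}\rfloor\ge m/2^{25}$. The number of terms is $N\le KS^{n/h}\le K2^{n/2^{22}}$. By Proposition~\ref{prop:even}, each term factors over an even bipartition. Lemma~\ref{lem:overlap} and \eqref{eq:sigma} give
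\begin{equation}\label{eq:final}
\ov(P,Q)\le Ku^{-T/8}+3\sqrt{3K}\,q^{-T/16}+K(n+1)2^{-n/2^{22}} .
\end{equation}
The second term is at most the first, since $q^{-T/16}=u^{-8T}$. So is the third, since $T\log u\le n/u^2$ and both $u$ and $n$ are large. Thus $\ov(P,Q)\le3Ku^{-T/8}\le Ku^{-T/9}$. Finally,
\[
T\log u=t\cdot r\log u\ge\frac n{2m}\cdot\frac{\log s}{1200}\ge\frac{n\log s}{2^{63}\log S},
\]
which proves the theorem.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:main} together give \eqref{eq:law}.

\subsection{KL Divergence and Logical Circuits}

Because the overlap is exponentially small, the lower bound transfers to the Kullback--Leibler divergence, measured in bits, with almost no loss.

\begin{corollary}[KL divergence]
For the HMM $P$ of Theorem~\ref{thm:main} and every $(S,K)$-model $Q$, both $\KL PQ$ and $\KL QP$ are at least $cn\log s/\log S-\log K-1$. Conversely, under the hypotheses of Theorem~\ref{thm:upper}, every $P$ of size $s$ has an $(S,K)$-model $Q$ with $\KL QP\le\max\{0,\ 17n\log s/\log S-\log K\}$.
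\end{corollary}

\begin{proof}
The Bretagnolle--Huber inequality \cite{bh} gives $\ov(P,Q)\ge2^{-\KL PQ-1}$, and overlap is symmetric. The converse follows from the pointwise inequality in Theorem~\ref{thm:upper}(ii).
\end{proof}

The argument also applies to logical circuits. A smooth DNNF is a PC with the weights erased, and it computes the support of that PC.

\begin{corollary}[DNNFs]
For the HMM $P$ constructed above, every smooth DNNF of size at most $S$ that computes $\supp P$ has ambiguity at least $s^{cn/\log S}$.
\end{corollary}

\begin{proof}
Let the ambiguity be $K$. Assign arbitrary positive weights, and cut the resulting PC as in the proof of Theorem~\ref{thm:main}. The supports of the terms are rectangles over even bipartitions. Their union is $\supp P$, and each point lies in at most $K$ of them. Summing \eqref{eq:rect} gives $1\le\alpha K+\beta Kq^{-15T/16}+N\eta$. As in \eqref{eq:final}, the right-hand side is at most $3Ku^{-T/8}\le Ks^{-cn/\log S}$.
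\end{proof}

\section{Conclusion and Discussions}

We treated determinism as the first level of a quantitative resource and measured how much of that resource approximation can save. For mixtures of a constant number $k$ of small deterministic PCs, each parse tree removed costs $1/k$ in total variation distance in the worst case, unless the size becomes exponential. For general PCs, in the range of Theorem~\ref{thm:main}, the ambiguity $K$ required at any fixed error below one satisfies $\log K\cdot\log S=\Theta(n\log s)$. Exact representation obeys the same law, so in the worst case approximation improves at most the constant.

Several questions remain. The constants in Theorem~\ref{thm:main} are far from optimized, and its HMM depends on the budget $S$. Is there a single target that is extremal for all budgets at once? Theorem~\ref{thm:hier} is optimal among mixtures, but a PC of ambiguity two need not be given as a mixture of two deterministic PCs. Can such a circuit force error above $1/2$? Finally, ambiguity is a worst-case quantity, as determinism is, and our measure $W$ exploits assignments that are rare under the target. Our proofs therefore do not bound the entropy of the parse tree given a typical sample, and that quantity may obey a different trade-off.

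\appendix
\section{Complete Proof of Proposition~\ref{prop:key}}\label{app}

We keep the notation of Section~\ref{sec:roots}. The \emph{deficiency} of a nonempty set $A\subseteq\Gamma^T$ is $\df(A)=\log_q(1/\mu(A))$. A random element $Y$ of $\Gamma$ has \emph{density at most $\Lambda$} if $\Pr[Y=y]\le\Lambda/|\Gamma|$ for all $y$. For $\z\in Z^u$ we write $y(\z)=(y(z_1),\dots,y(z_u))$. Since $\F_q$ has characteristic two, $y+y'$ vanishes at a point exactly when $y$ and $y'$ agree there.

\subsection{Random Evaluations Are Nearly Uniform}

\begin{lemma}\label{lem:eval}
Let $Y\in\Gamma$ have density at most $q^{d/128}$. On average over uniform $\z\in Z^u$, the total variation distance of $Y(\z)$ from the uniform distribution on $\F_q^u$ is at most $1/20$.
\end{lemma}

\begin{proof}
We first treat one evaluation of an arbitrary $Y'$ of density at most $\Lambda$. For each $z\in Z$, choose $V_z\subseteq\F_q$ so that the function $\tau_z(y)=\one[y(z)\in V_z]-|V_z|/q$ has $\Ex\,\tau_z(Y')$ equal to the distance of $Y'(z)$ from uniform.

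For uniform $y$, the variables $\tau_z(y)$ are $d$-wise independent and have mean zero, and each ranges over an interval of length $1$. The $d$-th moment of their sum is the same as under full independence. As $d$ is even, symmetrization bounds it by the $d$-th moment of a sum of $M$ independent signs, which is at most $(dM)^{d/2}$. Jensen's inequality now bounds the average distance:
\begin{equation}\label{eq:one}
\frac1M\,\Ex\sum_{z\in Z}\tau_z(Y')\le\frac1M\big(\Lambda(dM)^{d/2}\big)^{1/d}=\Lambda^{1/d}u^{-3}.
\end{equation}

By the usual hybrid argument, the distance of $Y(\z)$ from uniform is at most the sum over $i\in[u]$ of the expected distance of $Y(z_i)$ from uniform given the earlier values. Fix $z_1,\dots,z_{i-1}$, and put $\Lambda=q^{d/128}$. Conditioned on an outcome $a$ of the earlier values that has probability $p_a>0$, the variable $Y$ has density at most $\Lambda/p_a$. There are at most $q^u$ outcomes, so concavity gives
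\[
\sum_ap_a(\Lambda/p_a)^{1/d}\le(\Lambda q^u)^{1/d}=u^{1+128/u}.
\]
By \eqref{eq:one}, the total is at most $u\cdot u^{1+128/u}\cdot u^{-3}$, which is at most $1/20$ for large $u$.
\end{proof}

\subsection{Planting Extra Roots in a Large Rectangle}

For $J\subseteq Z$, let $\nu_J(y)$ count the roots of $y$ in $J$, and put
\[
\psi_J(y)=(q/M)^u\,(\nu_{Z\setminus J}(y))_u .
\]
Counting only the $(u+1)$-tuples of distinct roots with exactly one entry in $J$ gives
\[
(\nu(y))_{u+1}\ge(u+1)\,\nu_J(y)\,(\nu_{Z\setminus J}(y))_u .
\]
Hence, for every $y\in\Gamma$,
\begin{equation}\label{eq:gain}
\Ex_{z\in Z}\Big[q\,\one[y(z)=0]\,\big(1+u\,\one[z\in J]\,\psi_J(y)\big)\Big]\le\varphi(y)+\varphi^+(y).
\end{equation}

In the next two lemmas, $J_1,\dots,J_T\subseteq Z$ are arbitrary sets of size at most $d$, and $\psi_j(\y)=\psi_{J_j}(y_j)$.

\begin{lemma}[One coordinate]\label{lem:step}
Let $\df(A),\df(B)\le dT/2^{12}$, and let $H\subseteq[T]$ have $|H|\ge T/4$. There are $j\in H$, weights $w_i\ge0$, and sets $A_i\subseteq A$ and $B_i\subseteq B$ such that:
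\begin{enumerate}
\item[(a)] $\one_{A\times B}(\y,\y')\,\psi_j(\y+\y')\ge\sum_iw_i\one_{A_i\times B_i}(\y,\y')$ for all $\y,\y'$;
\item[(b)] $\df(A_i)\le\df(A)+u+1$ and $\df(B_i)\le\df(B)+u+1$ for all $i$;
\item[(c)] $\sum_iw_i\mu(A_i)\mu(B_i)\ge\mu(A)\mu(B)/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(Y_1,\dots,Y_T)$ be uniform on $A$, and let $\delta_j\ge0$ be $d$ minus the base-$q$ entropy of $Y_j$. Subadditivity of entropy gives $\sum_j\delta_j\le\df(A)$. Define $\delta_j'$ from $B$ in the same way. By averaging, some $j\in H$ has $\delta_j+\delta_j'\le d/2^9$. Fix this $j$.

Let $\rho(y)=|\Gamma|\Pr[Y_j=y]$. The variable $\log_q\rho(Y_j)$ has mean $\delta_j$. Its negative part has mean at most $\max_{0<x\le1}x\log_q(1/x)\le1$, so its positive part has mean at most $\delta_j+1$. By Markov's inequality, the set
\[
A^\circ=\{\y\in A:\log_q\rho(y_j)\le2\delta_j+2\}
\]
contains at least half of $A$. The $j$-th coordinate of a uniform element of $A^\circ$ has density at most $2q^{d/256+2}\le q^{d/128}$. Define $B^\circ$ in the same way.

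For $\z\in Z^u$ and $a\in\F_q^u$, let $A_{\z,a}=\{\y\in A^\circ:y_j(\z)=a\}$, and define $B_{\z,a}$ likewise. Call $(\z,a)$ \emph{good} if the entries of $\z$ are distinct and outside $J_j$, and
\[
\mu(A_{\z,a})\ge\tfrac12q^{-u}\mu(A^\circ),\qquad\mu(B_{\z,a})\ge\tfrac12q^{-u}\mu(B^\circ).
\]
For a uniformly random pair, the condition on $\z$ fails with probability at most $u(u+d)/M\le1/10$. If a distribution is at distance $\gamma$ from uniform, then at most a $2\gamma$ fraction of the points receive less than half their uniform probability. So by Lemma~\ref{lem:eval}, each of the two inequalities fails with probability at most $1/10$. At least half of the $(Mq)^u$ pairs are therefore good.

Take the rectangles $A_{\z,a}\times B_{\z,a}$ of the good pairs, each with weight $(q/M)^u$. On such a rectangle $y_j+y_j'$ vanishes at every entry of $\z$, and for fixed $\z$ the rectangles are disjoint. This gives (a). Their sides have measure at least $q^{-u}\mu(A)/4$ and $q^{-u}\mu(B)/4$, which gives (b). The sum in (c) is at least
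\[
\Big(\frac qM\Big)^u\cdot\frac{(Mq)^u}2\cdot\frac{q^{-2u}\mu(A)\mu(B)}{16}=\frac{\mu(A)\mu(B)}{32}.\qedhere
\]
\end{proof}

\begin{lemma}[Many coordinates]\label{lem:many}
If $\df(A),\df(B)\le dT/2^{13}$ and $H\subseteq[T]$ has $|H|\ge T/2$, then
\[
\Big\langle\prod_{j\in H}(1+u\psi_j)\Big\rangle_{A\times B}\ge(u/32)^{T/4}\mu(A)\mu(B).
\]
\end{lemma}

\begin{proof}
Write $\Psi_H=\prod_{j\in H}(1+u\psi_j)$. We show by induction on $g\ge0$ that
\[
\avg{\Psi_H}{A\times B}\ge(u/32)^g\mu(A)\mu(B)
\]
whenever $|H|\ge T/4+g$ and both deficiencies are at most $dT/2^{12}-g(u+1)$. The case $g=0$ holds because $\Psi_H\ge1$. For $g\ge1$, apply Lemma~\ref{lem:step} and use $\Psi_H\ge u\psi_j\Psi_{H\setminus\{j\}}$. Parts (a), (b) and (c), together with the induction hypothesis, give
\begin{align*}
\avg{\Psi_H}{A\times B}
&\ge u\sum_iw_i\avg{\Psi_{H\setminus\{j\}}}{A_i\times B_i}\\
&\ge u(u/32)^{g-1}\sum_iw_i\mu(A_i)\mu(B_i)
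\ \ge\ (u/32)^g\mu(A)\mu(B).
\end{align*}
The lemma is the case $g=T/4$, since $(u+1)T/4\le dT/2^{13}$ for large $u$.
\end{proof}

\subsection{Decomposing a Rectangle}

The last step adapts the decomposition into dense pieces used in lifting theorems \cite{glmwz,gpw}. Here the evaluations play the role of coordinates, although they are only $d$-wise independent.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $D=dT/2^{15}$. Since $\Phi$ has mean $1$, we have $\avg\Phi{A\times B}\le\min\{\mu(A),\mu(B)\}$. The proposition therefore holds if either set has measure below $q^{-D}$. Otherwise, we will find a nonempty $A'\subseteq A$ with
\begin{equation}\label{eq:piece}
\avg\Phi{A'\times B}\le u^{-T/8}\avg{\Phi^+}{A'\times B}+3q^{13T/16}\mu(A')\mu(B).
\end{equation}
This suffices: remove $A'$ from $A$, repeat until the remainder has measure below $q^{-D}$, and add up the inequalities.

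\emph{Choosing the piece.} A \emph{restriction} consists of sets $J_1,\dots,J_T\subseteq Z$ of size at most $d$ each, together with a prescribed value of $y_j(z)$ for every $j$ and every $z\in J_j$. Let $b=\sum_j|J_j|$, and let $A'$ be the set of elements of $A$ that obey the restriction. Choose the restriction that maximizes $\mu(A')q^{b/2}$. The empty restriction is allowed, and the $b$ evaluations are independent, so
\[
q^{-D}\le\mu(A)\le\mu(A')q^{b/2}\le q^{-b/2}.
\]
Hence $b\le2D$ and $\df(A')\le2D$. In particular, at most $2D/d\le T/8$ indices have $|J_j|=d$.

For $\z\in Z^T$, let
\[
\Phi_\z(\y)=q^T\prod_{j=1}^T\one[y_j(z_j)=0],\qquad H(\z)=\{j:z_j\in J_j\}.
\]
Then $\Phi=\Ex_\z\Phi_\z$ for uniform $\z$. Fix $\z$. For $a\in\F_q^T$, let $A'_a$ and $B_a$ consist of the elements of $A'$ and $B$ with $y_j(z_j)=a_j$ for all $j$. We have
\begin{equation}\label{eq:split}
\avg{\Phi_\z}{A'\times B}=q^T\sum_a\mu(A'_a)\mu(B_a).
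\end{equation}

\emph{Case 1: $|H(\z)|<T/2$.} At least $3T/8$ indices $j$ have $z_j\notin J_j$ and $|J_j|<d$. Adding the conditions $y_j(z_j)=a_j$ for these indices gives another restriction, and all of $A'_a$ obeys it. By maximality, $\mu(A'_a)\le q^{-3T/16}\mu(A')$ for every $a$. So \eqref{eq:split} is at most $q^{13T/16}\mu(A')\mu(B)$.

\emph{Case 2: $|H(\z)|\ge T/2$.} The values $a$ with $\mu(A'_a)<q^{-T}\mu(A')$ or $\mu(B_a)<q^{-T}\mu(B)$ contribute at most $2\mu(A')\mu(B)$ to \eqref{eq:split}. For every other $a$, both $A'_a$ and $B_a$ have deficiency at most $2D+T\le dT/2^{13}$. Moreover, $\Phi_\z(\y+\y')=q^T$ on $A'_a\times B_a$. Lemma~\ref{lem:many} then gives
\[
q^T\mu(A'_a)\mu(B_a)\le(32/u)^{T/4}\avg{\Phi_\z\Psi_{H(\z)}}{A'_a\times B_a}.
\]
The rectangles $A'_a\times B_a$ are disjoint subsets of $A'\times B$, so these bounds can be summed over $a$.

\emph{Combining the cases.} In either case,
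\[
\avg{\Phi_\z}{A'\times B}\le(32/u)^{T/4}\avg{\Phi_\z\Psi_{H(\z)}}{A'\times B}+3q^{13T/16}\mu(A')\mu(B).
\]
Average this over $\z$. The entries of $\z$ are independent, so multiplying \eqref{eq:gain} over the $T$ coordinates gives $\Ex_\z[\Phi_\z\Psi_{H(\z)}]\le2^T\Phi^+$ pointwise. Finally, $2^T(32/u)^{T/4}=(512/u)^{T/4}\le u^{-T/8}$ for large $u$. This proves \eqref{eq:piece}.
\end{proof}

\end{document}
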